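# MemLadder: The Exact Trade-off between Context and Retrieval in Irreversible Agent Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent with bounded context must shorten its memories as its history grows, but a good short summary cannot always be derived from a good long one. The agent can compensate by using more context or by re-reading its archive. We determine exactly how much of each is needed to match a hindsight comparator that recompresses the whole history into $B$ bits at every round.

With $r$ archive retrievals per round, the threshold is $\kappa(r)B$ bits, for a function $\kappa$ given by an explicit minimization. Above it, one deterministic allocator has vanishing average regret on every stationary stream, at all horizons proportional to $B$, without knowing the law or the horizon. Below it, every allocator has linear regret on a known i.i.d. stream, even with joint coding of memories, adaptive retrieval, and only an average-occupancy constraint. Without retrieval, $\kappa(0)\approx2.3645$. For $r\ge1/(e-1)$, and only then, $\kappa(r)=(1+r)\ln(1+1/r)$. If the stream may drift, no finite retrieval rate brings the factor below $e$.

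## 1 Introduction

Long-horizon agents keep a compressed account of their history in active context and the raw transcript in an archive. Each new interaction reduces the space available to older ones. A designer must therefore choose which levels of detail to keep, how much spare context to provide, and how often to return to the archive.

Zong et al. (2026) formulate this as online resource allocation with irreversible compression. Their natural benchmark is an *independent-state* comparator, which follows its own memory trajectory. They prove linear regret against it when an item's relevance is revealed after its arrival. Their guarantee for MemPrice is consequently against a comparator confined to MemPrice's own memory states. Such a guarantee does not charge for information that the allocator has destroyed. It also takes the representation levels and the refresh pipeline as given.

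We ask what the independent-state benchmark costs when the levels and the pipeline may be designed freely. We hold relevance fixed, which removes the obstruction of Zong et al. and isolates the cost of compression itself. An obstruction remains, because optimal summaries of different lengths need not be nested. Our contributions are:

- **An exact frontier.** We identify the context factor $\kappa(r)$ that is necessary and sufficient at every retrieval rate $r\ge0$. The lower bound covers arbitrary memory mechanisms.
- **An optimal allocator.** MemLadder attains the frontier on all stationary streams. Its compression and refresh schedule does not depend on the data.
- **Two structural results.** One resolution per memory attains the frontier precisely when $r\ge1/(e-1)$. Under drift, a factor of at least $e>\kappa(0)$ is necessary at every retrieval rate.

**Relation to prior work.** Tirmazi et al. (2026) characterize a single context compaction and leave repeated compaction open. Successive refinement (Equitz and Cover, 1991) studies nested descriptions of one fixed block, and online bidding (Chrobak et al., 2008) gives a general way to nest solutions of different sizes. In our problem, records of all ages share one capacity and one retrieval budget, which leads to a different threshold. Appendix A gives further discussion and credits.

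## 2 Problem Formulation

**Agent memory allocation.** A *task* consists of a finite record alphabet $\mathcal X$ with $|\mathcal X|\ge2$, a finite response set $\mathcal Z$, and a utility $u:\mathcal X\times\mathcal Z\to[0,1]$. Records $X_1,X_2,\dots$ arrive one per round.

Memory is query-blind. After round $t$, a query concerns a uniformly random record $i\le t$, and a reader produces a response $Z_{i,t}$ from the active context alone. A response may be a whole table of answers, with $u$ its expected score over possible questions. The retention utility is

$$U_t=\frac1t\sum_{i=1}^t u(X_i,Z_{i,t})\in[0,1].$$

**Memory representations and refresh.** The active context $M_t$ is an arbitrary binary string, with occupancy $|M_t|$. Initially it is empty. In round $t$, the allocator receives $M_{t-1}$ and $X_t$. It may adaptively retrieve whole raw records from the archive, and it then writes $M_t$. Nothing else persists to the next round.

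Let $N_t$ be the number of retrievals in rounds $1,\dots,t$. The allocator and its reader know $t$ and $B$ and may share a random seed. Computation is unrestricted. Fixed representation levels, pricing rules and periodic refreshes can all be expressed in this model.

**Independent-state benchmark.** The best expected utility of a $B$-bit encoding of the raw prefix is

$$V_t(B)=\max_{\mathcal C\subseteq\mathcal Z^t,\ 1\le|\mathcal C|\le2^B}\ \mathbb E\Big[\max_{z\in\mathcal C}\frac1t\sum_{i=1}^t u(X_i,z_i)\Big].$$

We define

$$\operatorname{Reg}_T=\sum_{t=1}^T\big(V_t(B)-\mathbb E\,U_t\big).$$

The comparator starts afresh from the full transcript in every round. It therefore dominates every hindsight policy that passes a $B$-bit context to a reader fixed in advance, whatever its trajectory or refresh pipeline.

We let $B\to\infty$ and consider horizons $T\le\Lambda B$, where the constant $\Lambda$ is arbitrary and unknown to the allocator. For i.i.d. streams, this is the range in which memory matters: by Hoeffding's maximal inequality, $V_t(B)$ exceeds the utility of the best constant response by at most $\sqrt{B/t}$.

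## 3 Algorithm

At round $t$, the comparator has $B/t$ bits per record. If a record arrived at round $s$, this share equals $(B/s)e^{-a}$, where $a=\ln(t/s)$ is its *age*. MemLadder ensures that each memory always has a summary, made directly from raw text, at a rate at least this large. It prepares shorter summaries in advance and retrieves the raw text when they run out.

**Ladders and their costs.** A *ladder* is a sequence $y=(0=y_0<y_1<\dots<y_p)$ with $p\ge1$ and *span* $Y=y_p$. We also allow infinite ladders with $y_l\to\infty$, for which $p=Y=\infty$.

Rung $l<p$ is a summary of relative length $e^{-y_l}$. It is written at age $0$, used during ages $[y_l,y_{l+1})$, and then deleted. At age $Y$ the raw text is retrieved, and the ladder restarts at scale $e^{-Y}$. Appendix D shows that the resulting context and retrieval costs are

$$C(y)=\frac{\sum_{l<p}y_{l+1}e^{-y_l}}{1-e^{-Y}},\qquad \rho(y)=\frac{e^{-Y}}{1-e^{-Y}}.$$

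Different records may use different ladders. Taking the infimum over finite mixtures, with positive weights $\theta_h$ summing to one, define

$$\kappa(r)=\inf\Big\{\sum_h\theta_hC(y^h)\ :\ \sum_h\theta_h\rho(y^h)\le r\Big\}.\tag{1}$$

The function $\kappa$ is finite, convex and nonincreasing on $[0,\infty)$.

**Summaries.** A *rate-$R$ summary* of $n$ consecutive records is a string of $\lfloor nR\rfloor$ bits, which the reader interprets as follows. A self-delimiting header specifies a block length $\ell$, an integer $k\ge0$, and a list of $2^k$ elements of $\mathcal Z^\ell$. The subsequent $k$-bit indices give the responses for successive blocks of $\ell$ records, for as many blocks as fit. Uncovered records receive a default response, as do all records if the string is malformed.

The summarizer chooses a string of maximum total utility on the given records. It needs no knowledge of their law.

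**Staggered refresh.** Given $\beta>\kappa(r)$, fix a mixture that is feasible in (1) and has cost below $\beta$. Put $m=\lceil\log_2|\mathcal X|\rceil$ and $n=\lfloor\sqrt B\rfloor$.

Divide the stream into batches of $n$ records, and divide each batch into consecutive parts, one per ladder. Part $h$ has $n_h=\lfloor\theta_hn\rfloor$ records, except that a part with smallest $\rho(y^h)$ also takes the remainder. Thus

$$n_h/n\to\theta_h,\qquad \sum_h n_h\rho(y^h)\le rn.\tag{2}$$

> **Algorithm 1: MemLadder**
>
> Keep the incomplete batch in raw form. When batch $J$ is completed, do the following for each batch $j\le J$ and each of its parts, using that part's ladder $y$.
>
> 1. Write $\ln(J/j)=iY+a$, with an integer $i\ge0$ and $0\le a<Y$. For an infinite ladder, take $i=0$ and $iY=0$.
> 2. If $j=J$, or if $i$ has just increased, obtain the raw part from the buffer or the archive, respectively. Replace its summaries by one summary for each $l<p$, at rate
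> $$\min\Big\{m,\ \frac{B}{jn}e^{-iY-y_l}\Big\}.$$
> 3. Delete every summary $l$ with $y_{l+1}\le a$.
>
> The reader uses the first remaining summary of each part and responds optimally on buffered records.

All lengths are determined by $t$ and $B$, so the context needs no delimiters. On an infinite ladder, only finitely many summaries are nonempty.

## 4 Theoretical Analysis

We begin with the impossibility result. It allows the allocator to know the law of the stream and to exceed its occupancy target in individual rounds.

**Theorem 1 (Linear regret below the frontier).** *Let $r\ge0$ and $0<\beta<\kappa(r)$. There exist a task, an i.i.d. stream and $\delta>0$ such that the following holds for all sufficiently large $B$. If an allocator satisfies*

$$\frac1T\sum_{t=1}^T\mathbb E|M_t|\le\beta B\quad\text{and}\quad\mathbb EN_T\le rT\qquad\text{for all }T\in[\delta B,B],\tag{3}$$

*then $\operatorname{Reg}_T\ge\delta T$ for some $T\in[\delta B,B]$.*

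Only horizons of order $B$ appear in (3). A cumulative occupancy violation of $O(B\sqrt T)$, such as a virtual queue permits, can therefore be absorbed by slightly increasing $\beta$.

The main difficulty is that a general allocator need not store individual summaries. It might store the parity of two records and recover both with one retrieval. The proof extracts ladders from the allocator's *responses* and shows that the context must pay for all their rungs, even when retrieval is adaptive.

MemLadder matches this bound with hard constraints and an unknown law.

**Theorem 2 (Vanishing regret above the frontier).** *Fix a task, $r\ge0$ and $\beta>\kappa(r)$. For all sufficiently large $B$, Algorithm 1 satisfies $|M_t|\le\beta B$ and $N_t\le rt$ at every round of every record sequence. For every stationary stream and every $\Lambda\ge1$,*

$$\limsup_{B\to\infty}\ \max_{t\le\Lambda B}\big(V_t(B)-\mathbb EU_t\big)\le0.$$

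*In particular, $\operatorname{Reg}_T\le o(1)\cdot T$ uniformly over $T\le\Lambda B$.*

Theorem 2 requires neither independence nor ergodicity. Together, the theorems show that randomization, adaptive retrieval, knowledge of the law and shifting occupancy across time do not improve the worst-case threshold.

**Proposition 1 (Shape of the frontier).** *For $r\ge1/(e-1)$,*

$$\kappa(r)=(1+r)\ln(1+1/r),$$

*and a single rung attains this value. For $0<r<1/(e-1)$,*

$$\kappa(r)\le(1+r)\big(1+\ln\ln(1+1/r)\big)<(1+r)\ln(1+1/r).$$

*Finally, $2\le\kappa(0)<2.365$.*

| Retrievals per round $r$ | $0$ | $1/(e-1)$ | $1$ | $2$ | $10$ |
|---|---|---|---|---|---|
| Context factor $\kappa(r)$ | $2.3645$ | $1.582$ | $1.386$ | $1.216$ | $1.048$ |

The entry at $r=0$ comes from numerically solving the first-order conditions $y_{l+1}=e^{y_l-y_{l-1}}$. No proof uses it. The corresponding rungs have relative lengths about $1,\ 0.47,\ 0.12,\ 0.02,\dots$, so they do not shrink by a fixed ratio. At $r=1$ the optimal rule is simple: summarize a batch again from raw text whenever the history has doubled since that batch was last read.

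Our last result shows that stationarity cannot be dropped.

**Proposition 2 (Drift).** *For every finite $r\ge0$ and every $0<\beta<e$, the conclusion of Theorem 1 holds for a stream of independent records whose law changes a bounded number of times. The change times depend on $B$, and the allocator may know them and all the laws in advance.*

## 5 Conclusions

For stationary query-blind memory, the independent-state benchmark is attainable, and (1) gives its exact worst-case cost in context and retrieval. The same formula supplies optimal representation levels and refresh times.

The analysis has limitations. It is asymptotic, ignores computation, and assumes known utilities with queries spread uniformly over individual records. Particular streams may need less context than $\kappa(r)B$, and the constant $\delta$ in Theorem 1 becomes very small near the frontier.

## A Related Works

**Agent memory and streaming compression.** The combination of irreversible compression, archive refresh, average occupancy and an independent-state comparator comes from Zong et al. (2026). Colaco and Lahjouji (2026) and Zou et al. (2026) treat agent memory through rate–distortion theory. Caccia et al. (2019) and Jeddi et al. (2026) build systems that compress a growing stream under a fixed budget. Wu et al. (2026) separate working memory from terminal description length in mean estimation.

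**Successive refinement.** Equitz and Cover (1991) showed that optimal descriptions need not be nested. Rimoldi (1994) characterized the achievable rates, and Lastras and Berger (2001) bounded the loss under squared error. These results concern one block, with no arrivals or archive. Our summary format is a standard two-part universal code in the style of Ziv (1972).

**Bidding, search and rebuilding.** Storing separate solutions of decreasing sizes is the idea behind the online-bidding reductions of Chrobak et al. (2008). The optimal randomized bidding ratio is $e$, and the harmonic profile in Appendix F adapts the hard case for that problem. The minimization defining $\kappa(0)$ appears in search and reservation problems with exponential distributions (Baryshnikov and Zharnitsky, 2011; Aupy et al., 2019). Rebuilding at geometric times goes back to Bentley and Saxe (1980). Lemma 2 uses a union bound over advice strings, familiar from problems of computing with advice and queries such as that of Yao (1990). To our knowledge, the frontier (1) and its optimality among all memory mechanisms are new.

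## B Layered Streams

Both lower bounds use the following construction.

**The instance.** Fix $K\ge1$, $\varepsilon\in(0,1)$ and integers $0\le t_0<t_1<\dots<t_K$. *Phase* $k$ consists of the rounds in $(t_{k-1},t_k]$. Records are independent. Record $i$ consists of $K$ independent uniform bit strings, called *fields*, of lengths $b_{i,1}\ge\dots\ge b_{i,K}\ge0$. We require

$$\sum_{i\le t_k}b_{i,k}\le B\qquad(1\le k\le K).\tag{4}$$

Put $d_k=\varepsilon^{K+1-k}$ for $1\le k\le K+1$. A response names one field $k\le K$ and guesses its contents. Its utility is $1-d_k$ if the guess is correct and $0$ otherwise. By (4), the comparator can store field $k$ of every record, so

$$V_t(B)\ge1-d_k\qquad(t\le t_k).\tag{5}$$

**Checkpoints.** For the analysis, draw a *checkpoint* $s_k$ uniformly from each phase $k$, independently of everything else, and put $s_0=0$. Record $i\le s_k$ is *served* at checkpoint $k$ if $Z_{i,s_k}$ correctly guesses a field of index at most $k$. A record is *good* if it is served at every checkpoint $k$ with $i\le s_k$, and *bad* otherwise.

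**Lemma 1.** *If $\operatorname{Reg}_{t_k}\le\varepsilon^Kt_k$ for all $1\le k\le K$, then the expected number of bad records is at most $2\varepsilon\sum_{k=1}^K t_k^2/(t_k-t_{k-1})$.*

*Proof.* By (5) and $\varepsilon^K\le d_k$, we have $\sum_{t\le t_k}\mathbb E(1-U_t)\le2d_kt_k$. The summands are nonnegative, so

$$\mathbb E(1-U_{s_k})\le\frac{2d_kt_k}{t_k-t_{k-1}}.$$

Each record not served at checkpoint $k$ contributes at least $d_{k+1}/t_k$ to $1-U_{s_k}$. Use $d_k/d_{k+1}=\varepsilon$ and sum over $k$. ∎

**What the context must contain.** Let $i\le s_k$. Consider the checkpoints $j\ge k$ such that record $i$ is not retrieved in rounds $(s_k,s_j]$. Define $W_{i,k}$ as the total length of the distinct fields of record $i$ that are guessed correctly at these checkpoints. Set $W_{i,k}=0$ for $i>s_k$.

**Lemma 2.** *For $\eta>0$, let $L_\eta=-\log_2(1-2^{-\eta})$. For every allocator and every $k$,*

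$$\mathbb E\sum_iW_{i,k}\le(1+\eta)\,\mathbb E|M_{s_k}|+Kt_K+L_\eta.$$

*Proof.* Condition on the seed, the checkpoints and all records after round $s_k$. This leaves the law of $X_1,\dots,X_{s_k}$ unchanged.

Fix a binary string $v$. Run the allocator from the end of round $s_k$ through round $s_K$ with $M_{s_k}$ replaced by $v$. If necessary, extend its rules arbitrarily to situations it would never reach. Let $W_i(v)$ be the resulting value of $W_{i,k}$, and let $W(v)=\sum_iW_i(v)$.

Expose each of $X_1,\dots,X_{s_k}$ when this run first retrieves it. At the end, expose the remaining records in index order. The records already exposed determine the next index $i$ to be exposed. They also determine the at most $K$ checkpoint guesses made about record $i$ before its exposure. Conditional on them, the fields of $X_i$ are still independent and uniform.

Suppose these guesses include $g_f$ distinct guesses for field $f$, so that $\sum_fg_f\le K$. That field is guessed correctly with probability $g_f2^{-b_{i,f}}$. Hence

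$$\mathbb E\big[2^{W_i(v)}\mid\text{earlier exposures}\big]=\prod_f\Big(1+g_f2^{-b_{i,f}}\big(2^{b_{i,f}}-1\big)\Big)\le\prod_f(1+g_f)\le2^K.$$

Iterating over the exposures gives $\mathbb E\,2^{W(v)}\le2^{Kt_K}$.

The actual run is the one with $v=M_{s_k}$. Therefore

$$\mathbb E\,2^{\sum_iW_{i,k}-(1+\eta)|M_{s_k}|}\le\sum_v2^{-(1+\eta)|v|}\,\mathbb E\,2^{W(v)}\le2^{Kt_K+L_\eta}.$$

Apply Jensen's inequality and remove the conditioning. ∎

**Lemma 3.** *Let $1\le k<k'\le K+1$. Suppose record $i\le s_k$ is good and is not retrieved in rounds $(s_k,s_{k'-1}]$. Then there are integers $k=k_0<\dots<k_p=k'$ such that*

$$\sum_{j=k}^{k'-1}W_{i,j}\ge\sum_{l<p}(k_{l+1}-k)\,b_{i,k_l}.$$

*Proof.* Given $k_l<k'$, let $f_l$ be the field guessed at checkpoint $k_l$. Let $k_{l+1}-1$ be the last checkpoint before $k'$ at which field $f_l$ is guessed. The fields $f_l$ are distinct by construction.

Since the record is good, all these guesses are correct and $f_l\le k_l$. Thus field $f_l$ has length at least $b_{i,k_l}$. It is counted in $W_{i,j}$ for every $j$ with $k\le j<k_{l+1}$. ∎

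## C Proof of Theorem 1

**A price for retrieval.** We first find $\mu\ge0$ and $F>\beta+\mu r$ such that every finite ladder satisfies

$$C(y)+\mu\rho(y)\ge F.\tag{6}$$

If $r>0$, let $-\mu$ be the slope of a supporting line of $\kappa$ at $r$. Then

$$C(y)\ge\kappa(\rho(y))\ge\kappa(r)-\mu(\rho(y)-r),$$

so $F=\kappa(r)+\mu r$ works.

If $r=0$, choose $F\in(\beta,\kappa(0))$. Extending a finite ladder to an infinite one by unit steps shows that

$$C(y)\ge\kappa(0)-\sum_{j\ge0}(Y+j+1)e^{-Y-j}.$$

Thus $C(y)\ge F$ whenever $Y$ exceeds some $Y_0>0$. Taking $\mu=F(e^{Y_0}-1)$ gives $\mu\rho(y)\ge F$ for all remaining ladders.

Multiplying (6) by $1-e^{-Y}$ yields

$$\sum_{l<p}y_{l+1}e^{-y_l}\ge F(1-e^{-Y})-\mu e^{-Y}.\tag{7}$$

**The i.i.d. instance.** Take positive integers $D$, $A<K$ and $w$, and numbers $\eta,\varepsilon\in(0,1)$. They are chosen below, independently of $B$. Put

$$q=1+1/D,\qquad\gamma=1-1/q,\qquad h=\ln q.$$

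Give every record the field lengths $b_k=wD^k(D+1)^{K-k}$. Let $B'$ be the largest multiple of $wD^K(D+1)^K$ that is at most $B$, and set $t_k=B'/b_k$ for $0\le k\le K$. These are integers, $t_k=qt_{k-1}$, and (4) holds. Also $B'/B\to1$. For notation, put $t_{K+1}=qt_K$.

Let $\delta=\min\{\varepsilon^K,1/(2b_1)\}$. For large $B$, all of $t_1,\dots,t_K$ lie in $[\delta B,B]$. Suppose that, for arbitrarily large $B$, some allocator satisfies (3) and has $\operatorname{Reg}_T<\delta T$ throughout this range. By Lemma 1, its expected number of bad records is at most $2\varepsilon Kt_K/\gamma$.

**Available resources.** If $H_0\ge0$ and $H_k\le\sigma t_k$ for $1\le k\le K$, where $\sigma\ge0$, then summation by parts gives

$$\sum_{k=1}^K\frac{H_k-H_{k-1}}{t_k}\le\sum_{k=1}^{K-1}\frac{\gamma H_k}{t_k}+\frac{H_K}{t_K}\le\sigma(K\gamma+1).$$

First take $H_k=\sum_{t\le t_k}\mathbb E|M_t|$. Phase $k$ has $\gamma t_k$ rounds, so $\sum_k\mathbb E|M_{s_k}|\le\beta B(K+1/\gamma)$. Lemma 2 then gives

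$$\mathbb E\sum_{i,k}W_{i,k}\le(1+\eta)\beta B(K+1/\gamma)+K^2t_K+KL_\eta.\tag{8}$$

Next define the retrieval charge of record $i$ by

$$Q_i=\sum_{k=1}^K\frac{\mathbf 1\{i\text{ is retrieved in }(s_{k-1},s_k]\}}{t_k}.$$

Taking $H_k=\mathbb EN_{s_k}\le rt_k$ gives

$$\mathbb E\sum_iQ_i\le r(K\gamma+1).\tag{9}$$

**The cost of a good record.** Let $i$ be a good record arriving in phase $c\le K-A$. Split the checkpoints $c+1,\dots,c+A$ into intervals, starting a new interval at $k\ge c+2$ whenever $i$ is retrieved in $(s_{k-1},s_k]$.

Apply Lemma 3 to one such interval $[k,k')$, and set $y_l=h(k_l-k)$. This is a finite ladder, with $b_{k_l}=(B'/t_k)e^{-y_l}$ and $e^{-Y}=t_k/t_{k'}$. By (7),

$$\frac h{B'}\sum_{j=k}^{k'-1}W_{i,j}\ge\frac1{t_k}\sum_{l<p}y_{l+1}e^{-y_l}\ge F\Big(\frac1{t_k}-\frac1{t_{k'}}\Big)-\frac\mu{t_{k'}}.$$

Sum over the intervals. The terms involving $F$ telescope, and every term $\mu/t_{k'}$ except the last is included in $\mu Q_i$. Hence

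$$\frac h{B'}\sum_jW_{i,j}+\mu Q_i\ge\frac{F_A}{t_{c+1}},\qquad F_A:=F-(F+\mu)q^{-A}.\tag{10}$$

We will choose $A$ large enough that $F_A>0$.

**Combining the bounds.** Phase $c$ contains $\gamma t_c=\gamma t_{c+1}/q$ records. Omitting a bad record reduces the sum of the right sides of (10) by at most $F_A/t_0$. Thus

$$\mathbb E\Big[\frac h{B'}\sum_{i,k}W_{i,k}+\mu\sum_iQ_i\Big]\ge F_A\Big(\frac{(K-A)\gamma}q-\frac{2\varepsilon Kq^K}\gamma\Big).$$

Insert (8) and (9), divide by $K\gamma$, and let $B\to\infty$. We obtain

$$\frac h\gamma\Big[(1+\eta)\beta\Big(1+\frac1{K\gamma}\Big)+\frac K{b_K}\Big]+\mu r\Big(1+\frac1{K\gamma}\Big)\ge F_A\Big[\frac{1-A/K}q-\frac{2\varepsilon q^K}{\gamma^2}\Big].$$

Choose $\eta$ small and $D$ large, so that $q$ and $h/\gamma$ are close to $1$. Then choose $A$ large, then $K$ large, and finally $w$ large and $\varepsilon$ small. The two sides become arbitrarily close to $\beta+\mu r$ and $F$, respectively. This contradicts $F>\beta+\mu r$. ∎

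## D Proof of Theorem 2

Fix a round $t$, and let $J=\lfloor t/n\rfloor$.

**Retrieval budget.** A part of batch $j$ with finite span $Y$ has been retrieved at most $\lfloor\ln(J/j)/Y\rfloor$ times. Summing over batches,

$$\sum_{j\le J}\Big\lfloor\frac{\ln(J/j)}Y\Big\rfloor=\sum_{i\ge1}\lfloor Je^{-iY}\rfloor\le J\rho(y).$$

Parts with infinite ladders are never retrieved. By (2), $N_t\le J\sum_hn_h\rho(y^h)\le rt$.

**Hard capacity.** Fix a part index $h$, its ladder $y$, a cycle $i$ and a rung $l$. The corresponding summary is held by the batches $j$ with

$$iY\le\ln(J/j)<iY+y_{l+1}.$$

If there are any, they form an integer interval $[j_0,j_1]$ with $\ln(j_1/j_0)<y_{l+1}$. In particular, $\sum_{j_0<j\le j_1}1/j\le y_{l+1}$. Treating $j_0$ separately, these summaries occupy at most

$$\frac{n_h}nB\,e^{-iY-y_l}\,y_{l+1}+\min\{nm,\ Be^{-iY-y_l}\}$$

bits.

Summed over $i$ and $l$, the first term equals $(n_h/n)B\,C(y)$. The second sums to $o(B)$ by dominated convergence, because $nm/B\to0$ and $\sum_{i,l}e^{-iY-y_l}\le C(y)/y_1<\infty$. Neither bound depends on $J$ or on the records. The buffer needs at most $nm$ further bits, so for large $B$,

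$$|M_t|\le B\sum_h\theta_hC(y^h)+o(B)\le\beta B.$$

**Utility.** Fix a stationary stream and define

$$v(R)=\sup\{V_\ell(k):\ \ell\ge1,\ k\ge0\text{ integers},\ k\le\ell R\}.$$

The function $v$ is nondecreasing, and $V_t(B)\le v(B/t)$. For $R\ge m$, it equals the maximum possible utility $\mathbb E\max_zu(X_1,z)$.

**Lemma 4.** *Fix $\Lambda\ge1$ and $\epsilon>0$. For all sufficiently large $n'$ and all $R\in[1/\Lambda,m]$, the rate-$R$ summary of any $n'$ consecutive records has expected average utility at least $v(R)-3\epsilon$.*

*Proof.* Choose a finite grid such that each $R\in[1/\Lambda,m]$ has a grid point $R'\in[R,(1+\epsilon)R]$. For each grid point, fix $\ell$, $k\le\ell R'$, and a codebook attaining $V_\ell(k)\ge v(R')-\epsilon$. There are finitely many of these codebooks, so their block lengths and headers have size $O(1)$.

Given $R$, consider the string that describes the codebook for $R'$ and then gives the best index for each successive block. Since $k/\ell\le(1+\epsilon)R$, it covers at least $n'/(1+\epsilon)-O(1)$ records within $\lfloor n'R\rfloor$ bits.

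By stationarity, each covered block has expected average utility $V_\ell(k)\ge v(R)-\epsilon$. Utilities lie in $[0,1]$, so the string achieves at least $v(R)-2\epsilon-O(1/n')$ overall. The summarizer does at least as well on every realization. ∎

Now let $t\le\Lambda B$. For a part of batch $j$, the reader uses the rung with $y_l\le a<y_{l+1}$. Since $iY+y_l\le\ln(J/j)$, the rate of this rung is at least

$$\min\{m,B/(Jn)\}\ge\min\{m,B/t\}\ge1/\Lambda.$$

Every $n_h$ tends to infinity with $B$. By Lemma 4, for large $B$, each part has expected average utility at least $v(B/t)-3\epsilon$. Buffered records have expected utility $v(m)\ge v(B/t)$. Therefore $\mathbb EU_t\ge V_t(B)-3\epsilon$ for all $t\le\Lambda B$. Since $\epsilon$ is arbitrary, the theorem follows. ∎

## E Proof of Proposition 1

For $r>0$, put $x=\ln(1+1/r)$. The ladder $(0,x)$ has $\rho=r$ and $C=(1+r)x$.

If $r<1/(e-1)$, then $x>1$. The ladder $(0,\ln x,x)$ then has $\rho=r$ and $C=(1+r)(1+\ln x)<(1+r)x$. This proves the second claim.

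Now suppose $x\le1$. For a finite ladder, define $G_p=e^{x-y_p}$ and $G_l=y_{l+1}e^{-y_l}+G_{l+1}$. We show by backward induction that

$$e^{y_l}G_l\ge y_l+1+x\qquad(l<p).$$

Write $g=y_{l+1}-y_l$. For $l=p-1$, the left side is $y_l+g+e^{x-g}\ge y_l+1+x$. For smaller $l$, the induction hypothesis and $y_{l+1}\ge g$ give

$$e^{y_l}G_l\ge y_l+g(1+e^{-g})+(1+x)e^{-g}.$$

The inequality $\tanh(g/2)\le g/2$ gives

$$g(1+e^{-g})\ge2(1-e^{-g})\ge(1+x)(1-e^{-g}),$$

which completes the induction.

The case $l=0$ rearranges to

$$C(y)+(e^x-1-x)\rho(y)\ge1+x.\tag{11}$$

Letting truncations grow extends (11) to infinite ladders. Averaging over any feasible mixture and using $e^x-1=1/r$ yields

$$\kappa(r)\ge1+x-r(1/r-x)=(1+r)x.$$

Finally, (11) with $x=1$ gives $\kappa(0)\ge2$. The infinite ladder

$$(0,\ 0.75,\ 2.11,\ 3.91,\ 6.04,\ 8.45,\ 11,\ 14,\ 17,\dots),$$

continued in steps of $3$, has cost $2.3645\ldots<2.365$. ∎

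## F Proof of Proposition 2

**The instance.** Take integers $2\le A<K$, a multiple $w\ge K$ of $A!$, and $\eta,\varepsilon\in(0,1)$. Put $n=\lfloor B/(w(3+\ln A))\rfloor$ and $t_k=kn$. In the construction of Appendix B, give a record $i$ of phase $c$ the field lengths

$$b_{i,k}=\begin{cases}w,&k\le c+1,\\ w/(k-c-1),&c+2\le k\le c+A,\\ 0,&k>c+A.\end{cases}$$

The left side of (4) is at most $nw(2+\sum_{a=1}^{A-1}1/a)\le B$. The task does not depend on $B$.

Set $\delta=\min\{\varepsilon^K,\,1/(2w(3+\ln A))\}$, so that $t_1,\dots,t_K\in[\delta B,B]$ for large $B$. Suppose that, for arbitrarily large $B$, an allocator satisfies (3) and has $\operatorname{Reg}_T<\delta T$ throughout this range. By Lemma 1, the expected number of bad records is at most $2\varepsilon K^3n$. The phases have equal lengths, so (3) and Lemma 2 give

$$\mathbb E\sum_{i,k}W_{i,k}\le(1+\eta)\beta BK+K^3n+KL_\eta.\tag{12}$$

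**The cost of a good record.** Let $i$ be a good record of phase $c\le K-A$, retrieved $R_i$ times by round $t_K$. Split the checkpoints $c+1,\dots,c+A$ at its retrievals, as in Appendix C, and relabel checkpoint $k$ by $a=k-c-1$. On each interval, Lemma 3 gives integers $a_0<\dots<a_p$ and a contribution to $\sum_kW_{i,k}$ of at least

$$w\sum_{l<p}\frac{a_{l+1}-a_0}{\max\{a_l,1\}}.$$

Assign step $l$ the length $\ln(a_{l+1}/\max\{a_l,1\})$. Over all intervals, these lengths sum to $\ln A$.

If $a_{l+1}\ge a_0/\eta$, the inequality $z\ge e\ln z$ shows that the step contributes at least $(1-\eta)ew$ times its length. The other steps occur only in intervals with $a_0\ge1$. There are at most $R_i$ such intervals, and in each one these steps have total length at most $\ln(1/\eta)$. Hence

$$\sum_kW_{i,k}\ge(1-\eta)\,e\,w\,\big(\ln A-R_i\ln(1/\eta)\big).$$

**Combining the bounds.** Sum over these good records and use $\mathbb E\sum_iR_i\le rKn$. Compare with (12), divide by $wKn$, and let $B\to\infty$:

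$$(1+\eta)\beta(3+\ln A)+\frac{K^2}w\ge(1-\eta)\,e\Big[\Big(1-\frac AK-2\varepsilon K^2\Big)\ln A-r\ln\frac1\eta\Big].$$

Since $\beta<e$, we can choose $\eta$ with $(1+\eta)\beta<(1-\eta)e$. Taking $A$ large, then $K$ large, and finally $w$ large and $\varepsilon$ small makes this inequality false. ∎
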